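# Online Nonparametric Regression Beats the Minimax Rate at Almost Every Time Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential local polynomial regression estimates a function with $d$ continuous derivatives with risk $R_n=O(n^{-2d/(2d+1)})$. We show that no single function can force this rate for long. We construct an online estimator whose risks satisfy $\sum_n n^{2d-1}R_n^{2d+1}<\infty$. It attains the minimax rate at every sample size, and improves on it by a factor $(\log n)^{1/(2d+1)}$ at all sample sizes outside a set of logarithmic density zero. It takes constant time per observation, is not told $d$, and works under every design distribution. A matching lower bound shows that the gain is optimal. We also find the exact minimax value of the tail of the series over Sobolev balls, and the same estimator attains it.

## 1 Introduction

An online learner estimates one regression function at many sample sizes. Let

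$$Y_i=m(X_i)+\epsilon_i,\qquad i=1,2,\dots \tag{1}$$

where the pairs $(X_i,Y_i)$ are i.i.d., $X_i$ has an arbitrary law $\mu$ on $[0,1]$, $\mathbb E[\epsilon_i\mid X_i]=0$ and $\mathbb E[\epsilon_i^2\mid X_i]\le\sigma^2$. The risk of the estimate $\hat m_n$ available at time $n$ is its excess prediction error

$$R_n(m)=\mathbb E\int(\hat m_n-m)^2\,d\mu .$$

If $\mu$ has a density bounded below, this also controls the usual integrated risk. Throughout, $d\ge1$ is an integer and $p=2d+1$.

Gu [10, Theorem 3.5] and Gu and Lafferty [11] give observation $t$ a bandwidth of order $t^{-1/p}$. For $m\in C^d$ they obtain risk $O(n^{-2d/p})$, at a cost of $O(d^2)$ per observation and evaluation point. Later work has improved many features of this result. Kong and Xia [14] compute the efficiency of online kernel smoothers. Zhang and Simon [22] and Quan and Lin [20] attain the rate with nearly minimal memory. Liautaud, Gaillard and Wintenberger [15, 16] adapt over Besov spaces. None of these bounds goes below the minimax rate.

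The minimax lower bound, however, uses different functions for different $n$, and in a stream the function stays fixed. Two facts are known about fixed functions in the batch setting. Brown, Low and Zhao [4] show that the risk can be $o(n^{-2d/p})$ at every point of a Sobolev class. Antos, Györfi and Kohler [2] show that any prescribed faster rate fails for some function along a subsequence. These results leave open how often the risk must be near the minimax rate, and how small it can be the rest of the time.

We answer both questions. Let

$$\mathcal H=\mathcal H(d,L,B)=\{m:\ m^{(d-1)}\text{ absolutely continuous},\ \|m^{(d)}\|_2\le L,\ \|m\|_\infty\le B\}.$$

Every function in $C^d[0,1]$ belongs to such a class. Let $f$ be the density of the absolutely continuous part of $\mu$, and put $F=\int_0^1f^{1/(2d)}$. We give one algorithm, with no tuning parameters and $O(1)$ worst-case time per update and per prediction, for which the following hold.

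1. **A summable risk curve** (Theorem 4.2 and Corollary 4.3). The series $\sum_n n^{2d-1}R_n(m)^p$ is bounded uniformly over $m\in\mathcal H$ and all designs. A risk of exact order $n^{-2d/p}$ would make it diverge. For each $m$,
$$R_n(m)=o\big(n^{-2d/p}(\log n)^{-1/p}\big) \tag{2}$$
along a set of $n$ of logarithmic density one.

2. **A converse** (Theorem 5.1). Suppose $r_n$ is nonincreasing and $\sum n^{2d-1}r_n^p<\infty$. Under uniform design and Gaussian noise, every estimator has $R_n(m)/r_n\to\infty$ for some $m\in C^d$.

3. **The exact constant** (Theorems 4.2 and 5.2). For Gaussian noise and every design,
$$\lim_{n_0\to\infty}\ \sup_{m\in\mathcal H}\sum_{n\ge n_0}n^{2d-1}R_n(m)^p=\kappa_d\,L^2(\sigma^2F)^{2d},\qquad \kappa_d=\frac{\pi}{p^{2d}\sin^p(\pi/p)}. \tag{3}$$
No batch estimator does better, even if it knows $d,L,B,\sigma$ and $\mu$.

To our knowledge these statements are new for batch estimators as well. Formula (3) is a counterpart, for the whole risk curve, of Pinsker's theorem [19] for one sample size.

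Several tools are borrowed. The mechanism behind (2) is the square summability of normalized approximation errors over scales, which is classical in approximation theory [6, 7]. The theory of maxisets [13] relates approximation errors to the supremum of the normalized risk, whereas we study its sum. Our partitions follow Birman and Solomjak [3], and the leverage argument follows Forster and Warmuth [9]. Binning [8] and background rebuilding [18] are standard. The converse is inspired by the theorem of de Leeuw, Kahane and Katznelson [5] that every square-summable sequence is dominated by the Fourier coefficients of a continuous function.

In §2 we define a family of smoothers, and in §3 we analyze its best member. In §4 we select a member online and prove the main theorem. Lower bounds are stated in §5. The longer proofs are in the Appendix.

## 2 Piecewise Polynomial Smoothing

Divide $[0,1]$ into $N$ equal *bins*, where $N$ is a power of two. Dyadic intervals are half-open, except that those ending at $1$ contain $1$. Write $\bar x$ for the left endpoint of the bin containing $x$. The smoothers see a sample of size $n$ only through its *histogram*, which holds the count and the sum of responses in each bin. Let $\hat\mu$ be the empirical design, and let $\mathcal P$ be the polynomials of degree at most $d$.

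A *plain configuration* consists of integers $d,B\ge1$, with $\eta=1$. A *smoothing configuration* consists of $d,B$ and

- rational numbers $\eta\in(0,1]$ and $\delta\in(0,1/2]$;
- a positive step function $a$, with rational values $a_J$ on the intervals $J$ of a finite dyadic partition, for which we put $\varphi=a^{-2d}$;
- an even, piecewise polynomial kernel $K$ with rational knots and coefficients, supported in some $[-A,A]$, with $\int K=1$ and $\int x^jK(x)\,dx=0$ for $1\le j\le d$.

There are countably many configurations. Given a configuration and a scale $\tau\in[N^{-1/2},N]$, the smoother $\hat m_\tau$ is computed in four steps.

**Partition.** Starting from $[0,1]$, bisect an interval $I$ as long as it is longer than a bin and

$$\hat g(I):=(\hat\mu(I)+\eta|I|)\,|I|^{2d-1}>\tau^{2d}.$$

Call the resulting intervals *cells*.

**Fit.** On each cell $I$, let $\tilde m\in\mathcal P$ be a least squares fit to the points $(\bar X_i,Y_i)$ with $X_i\in I$.

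**Smooth.** Plain configurations skip this step. A cell $I$ is *balanced* if it lies in some $J$ and

$$\Big|\frac1n\sum_{X_i\in I}P(\bar X_i)^2-\varphi_J\int_IP^2\Big|\le\delta\,\varphi_J\int_IP^2\qquad\text{for all }P\in\mathcal P. \tag{4}$$

Put $s=\tau a_J$ and $K_s=s^{-1}K(\cdot/s)$. The *window* of $I$ is the set of real numbers within distance $As$ of $I$. Suppose the window lies in $J$ and every cell meeting it is balanced. Then we call $I$ *smoothed*, and replace its polynomial by the $L^2(I)$ projection of $K_s*\tilde m$ onto $\mathcal P$.

**Output.** To obtain $\hat m_\tau(x)$, evaluate the polynomial of the cell at $\bar x$ and clip the value to $[-B,B]$.

By (10) below, applied to $\hat\mu$, there are $O(1+1/\tau)=O(N^{1/2})$ cells. Condition (4) asks that two matrices of order $d+1$ be positive semidefinite. The smoothing step needs a bounded number of polynomial integrals for each pair of cells. Hence, for a fixed configuration, all $N$ values of $\hat m_\tau$ can be computed in $O(N)$ arithmetic operations.

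## 3 Risk Analysis

In this section $N=n^{3/4+o(1)}$, and $\tau$ ranges over a geometric grid in $[N^{-1/2},N]$ whose ratio tends to one. We may assume that the bound $B$ in $\mathcal H$ is an integer. Fix a configuration with the same $d$ and $B$ as $\mathcal H$, and let

$$R_n^*(m)=\min_\tau\ \mathbb E\int(\hat m_\tau-m)^2d\mu .$$

Positive constants $C_d,c_d$ depend only on $d$. Other constants, and the meaning of "large $n$", may also depend on $L,B,\sigma$. For a smoothing configuration they may further depend on the configuration and on $\mu$. They never depend on $m\in\mathcal H$ or on $\tau$.

### 3.1 Bias and Variance Across Scales

The usual analysis bounds the squared bias at each scale by $C\tau^{2d}$. We show that all scales share one budget. For a dyadic interval $I$, let $E_I=\min_{P\in\mathcal P}\sup_I|m-P|$. The first lemma is a dyadic form of Dorronsoro's estimate [7].

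**Lemma 3.1.** $\sum_I E_I^2\,|I|^{1-2d}\le C_d\|m^{(d)}\|_2^2$, *where the sum is over all dyadic intervals.*

*Proof.* Let $G=m^{(d)}$, with Haar coefficients $c_{I'}$ and average $G_I$ on $I$. Choose $P$ with $P^{(d)}=G_I$ and with the same lower derivatives as $m$ at the left endpoint $x_I$ of $I$. Then

$$E_I\le|I|^{d-1}\sup_{x\in I}\Big|\int_{x_I}^x(G-G_I)\Big|.$$

The primitive of the Haar function on $I'$ is supported in $I'$ and bounded by $|I'|^{1/2}$. Let $e_{I,i}^2$ be the sum of $c_{I'}^2$ over the intervals $I'\subset I$ of length $2^{-i}|I|$. By Cauchy–Schwarz,

$$E_I^2|I|^{1-2d}\le\Big(\sum_{i\ge0}2^{-i/2}e_{I,i}\Big)^2\le 4\sum_{i\ge0}2^{-i/2}e_{I,i}^2 .$$

Finally, $\sum_Ie_{I,i}^2\le\|G\|_2^2$ for each $i$. ∎

For a smoothing configuration, write $\hat K(\omega)=\int K(x)e^{-i\omega x}dx$ and define

$$q_\delta(\omega)=\sup_{(1+\delta)^{-1}\le\lambda\le1}|1-\hat K(\lambda\omega)|^2,\qquad W_\delta(K)=\int_0^\infty q_\delta(\omega)\,\omega^{-p}d\omega,\qquad U=\{|f/\varphi-1|<\delta/4\}.$$

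The moment conditions give $q_\delta(\omega)\le C\min(1,|\omega|^{2d+2})$, so $W_\delta(K)$ is finite.

**Lemma 3.2.** *For each $m\in\mathcal H$ there is a function $b\ge0$, independent of $n$, with $\int_0^\infty b(\tau)\tau^{-p}d\tau\le W\|m^{(d)}\|_2^2$, such that for large $n$*

$$R_n^*(m)\le\Phi(1/n)+Cn^{-2d/p-c_d},\qquad \Phi(y)=\inf_{\tau>0}\{b(\tau)+Vy/\tau\}. \tag{5}$$

*For the plain configuration, $V=C_d(\sigma^2+B^2)$ and $W=C_d$. For a smoothing configuration,*

$$V=(1+10\delta)\,\sigma^2\|K\|_2^2\int_0^1\varphi^{1/(2d)}+C_d(\sigma^2+B^2)\Big(\eta^{1/(2d)}+\int_{U^c}f^{1/(2d)}\Big),$$

$$W=(1+4\delta)\,W_\delta(K)+C_d\,\delta^{-1}\|K\|_1^2 .$$

The proof is in §A.1.

### 3.2 From Scales to Sample Sizes

**Lemma 3.3.** *The function $\Phi$ in (5) is concave and nondecreasing, and*

$$\int_0^\infty t^{2d-1}\Phi(1/t)^p\,dt\le\Gamma\,\|m^{(d)}\|_2^2,\qquad \Gamma=\frac{p^{p+1}}{(p-1)^{p-1}}\,V^{2d}\,W. \tag{6}$$

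*Proof.* The function $\Phi$ is an infimum of increasing affine functions. Also $\Phi(0+)=\inf b=0$, because $\int b\,\tau^{-p}$ is finite. Since $\Phi'$ is nonincreasing, for every $x>0$ we have

$$b(V/x)\ge\sup_{y>0}\{\Phi(y)-xy\}=\int_0^\infty(\Phi'(y)-x)_+\,dy .$$

Multiplying by $x^{p-2}$ and integrating over $x$ gives

$$V^{p-1}\int_0^\infty b(\tau)\tau^{-p}d\tau\ge\frac1{p(p-1)}\int_0^\infty\Phi'(y)^p\,dy .$$

The left side of (6) equals $\int_0^\infty(\Phi(y)/y)^pdy$. By Hardy's inequality [12, Theorem 327], this is at most $(p/(p-1))^p\int_0^\infty(\Phi')^p$. ∎

### 3.3 The Optimal Kernel

**Lemma 3.4.** *For every design and every $\gamma>0$, some smoothing configuration has $\Gamma\le\kappa_d(\sigma^2F)^{2d}+\gamma$.*

*Proof.* Fix $K$ and $\delta$, and use the dilated kernel $K_T$ for an integer $T$. Dilation divides $\|K\|_2^2$ by $T$, multiplies $W_\delta(K)$ by $T^{2d}$, and preserves $\|K\|_1$.

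Let $\eta\to0$, and let $\varphi\to f$ in $L^1$ and almost everywhere. Then $\int\varphi^{1/(2d)}\to F$, and $\int_{U^c}f^{1/(2d)}\to0$ by dominated convergence. Next let $T\to\infty$, and then $\delta\to0$. In this iterated limit,

$$V^{2d}W\to(\sigma^2F\|K\|_2^2)^{2d}\,W_0(K).$$

Now consider the kernel $K^*$ with Fourier transform $1/(1+|\omega|^p)$. Kernels of this type go back to Watson and Leadbetter [21]. Put

$$\theta=\int_0^\infty\frac{d\omega}{1+\omega^p}=\frac{\pi}{p\sin(\pi/p)} .$$

Integration by parts gives $W_0(K^*)=\int_0^\infty\omega^p(1+\omega^p)^{-2}d\omega=\theta/p$. Plancherel's theorem then gives $\|K^*\|_2^2=(p-1)\theta/(p\pi)$. Therefore

$$\frac{p^{p+1}}{(p-1)^{p-1}}\,\|K^*\|_2^{4d}\,W_0(K^*)=\frac{p\,\theta^p}{\pi^{2d}}=\kappa_d. \tag{7}$$

It remains to approximate $K^*$ by admissible kernels. The $p$-th derivative of its transform has bounded variation, so $|K^*(x)|\le C(1+|x|)^{-p-1}$. The transform is $1+O(|\omega|^p)$ near zero, so $K^*$ satisfies the moment conditions.

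Approximate $K^*$ by even rational step functions in the norm $\|K\|_2+\int(1+|x|^{d+1})|K|$. Restore the moments by adding a small even rational polynomial on $[-1,1]$. The transforms then differ by $o(1)\min(1,|\omega|^{d+1})$, so both $\|K\|_2$ and $W_0(K)$ converge. ∎

## 4 Adapting to Unknown Smoothness

The best scale at time $n$ depends on how $m$ spreads its budget over scales. It must therefore be learned from the data even when $d$ is known. The same selection step also chooses the configuration.

### 4.1 Procedure

We charge unit cost for real arithmetic, comparisons, array access and finding the bin of a point. Fix an effective enumeration of the configurations, and put

$$T_k=2^{4k^2},\qquad N_k=2^{3k^2},\qquad H_k=2^{-k}T_k .$$

Predictions at times $T_k\le n<T_{k+1}$ are made by *process $k$*. This process starts at time $H_k$, initializes its arrays by time $2H_k$, and then records observations in $N_k$ bins. Observation $i$ goes to a validation histogram if $k$ divides $i$, and to a training histogram otherwise.

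Every $H_k$ steps the process refits. It takes those of the first $k$ configurations that have $B\le k$, and all scales $\tau=(1+1/k)^j$ in $[N_k^{-1/2},N_k]$. It computes each smoother from the training histogram. A smoother that needs more than $kN_k$ operations is replaced by zero; for a fixed configuration this never happens once $k$ is large. Among these $O(k^4)$ candidates it selects one with least squared error on the validation data. The comparison needs only the validation histogram.

A refit takes $O(k^5N_k)$ operations. This is at most $H_k$ for $k\ge k_0$, where $k_0$ is an absolute constant. Before time $T_{k_0}$ we predict zero. Each refit runs in the background, at one operation per observation, while new observations go to a second buffer. At the next multiple of $H_k$ the buffers are swapped and the new table of $N_k$ fitted values is published. Merging and clearing the full buffer is part of the next refit.

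Since $H_{k+2}\ge T_{k+1}$, at most two processes are active at once. Thus an update takes $O(1)$ operations, with an absolute constant, and a prediction at any point is one table lookup. The memory at time $n$ is $n^{3/4+o(1)}$.

The published estimate $\hat m_n$ omits at most $4H_k=o(n)$ observations. Its training sample has deterministic size $n'=(1-o(1))n$, and for large $k$ its validation sample has size at least $n/(2k)$.

### 4.2 Risk Bound

We use a standard hold-out inequality, in a form that needs only second moments.

**Lemma 4.1.** *Let $m$ and fixed candidates $m_1,\dots,m_M$ be bounded by $k$, and let $\ell_j=\int(m_j-m)^2d\mu$. If $\hat\jmath$ minimizes the squared error on $v$ observations from (1), then*

$$(1-1/k)\,\mathbb E\,\ell_{\hat\jmath}\le\min_j\ell_j+Mk(k^2+\sigma^2)/v .$$

*Proof.* Let $Z_j$ be the sample mean of $(Y-m_j(X))^2-(Y-m(X))^2$. It has mean $\ell_j$ and variance at most $4(k^2+\sigma^2)\ell_j/v$. The inequality $(y-c)_+\le y^2/(4c)$ gives

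$$\mathbb E(\ell_j-Z_j-\ell_j/k)_+\le k(k^2+\sigma^2)/v,$$

which is trivial if $\ell_j=0$. Now take expectations in

$$(1-1/k)\ell_{\hat\jmath}\le\min_jZ_j+\sum_j(\ell_j-Z_j-\ell_j/k)_+ .\qquad∎$$

Define the normalized risk on the $i$-th time scale by

$$\rho_i(m)=\max_{2^i\le n<2^{i+1}}n^{2d/p}R_n(m).$$

**Theorem 4.2.** *For all $d,L,B,\sigma$, the algorithm of §4.1 satisfies the following.*

*(a) There is a constant $C=C(d,L,B,\sigma)$ such that, for every design and every $m\in\mathcal H$,*

$$\sum_{i\ge0}\rho_i(m)^{p}\le C. \tag{8}$$

*In particular, $\sum_nn^{2d-1}R_n(m)^p\le C$.*

*(b) For every design,*

$$\limsup_{n_0\to\infty}\ \sup_{m\in\mathcal H}\sum_{n\ge n_0}n^{2d-1}R_n(m)^p\le\kappa_d\,L^2(\sigma^2F)^{2d}.$$

*Proof.* Fix a configuration with parameters $d,B$. For large $n$, all of its smoothers are candidates. Apply Lemma 4.1 conditionally on the training sample. Since $k=O(\sqrt{\log n})$, the additive term is $O(k^8/n)=O(n^{-1}\log^4n)$. Concavity gives $\Phi(1/n')\le(n/n')\Phi(1/n)$. Lemma 3.2 therefore yields, uniformly over $\mathcal H$,

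$$R_n(m)\le(1+o(1))\,\Phi(1/n)+Cn^{-2d/p-c_d}. \tag{9}$$

For (a), take the plain configuration, for which (9) is also uniform in $\mu$. Since $\Phi(1/t)$ is nonincreasing in $t$, for large $i$ we have

$$\rho_i^p\le C\int_{2^{i-1}}^{2^i}t^{2d-1}\Phi(1/t)^pdt+C2^{-c_di}.$$

Sum over $i$ and use (6). The finitely many remaining terms are bounded because $|\hat m_n|\le k$.

For (b), the same monotonicity gives $\sum_{n\ge n_0}n^{2d-1}\Phi(1/n)^p\le(1+o(1))\Gamma L^2$. The last term of (9) contributes the tail of a convergent series. By Minkowski's inequality the upper limit is at most $\Gamma L^2$. Now apply Lemma 3.4. ∎

**Corollary 4.3.** *Let $m\in\mathcal H$, and let the design be arbitrary.*

*(a) $R_n(m)\le Cn^{-2d/p}$ for all $n$, and $R_n(m)=o(n^{-2d/p})$ for each fixed $m$.*

*(b) For every $\ell\ge1$ and $\gamma\in(0,1)$, the bound $R_n(m)\le C(\gamma\ell)^{-1/p}n^{-2d/p}$ holds throughout all but at most $\gamma\ell$ of the first $\ell$ time scales.*

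*(c) Relation (2) holds along a set of logarithmic density one. Along such a set of horizons $T$, the expected regret $\sum_{n\le T}R_n(m)$ is $o((T/\log T)^{1/p})$.*

*Proof.* Part (a) is immediate from (8), and (b) follows by Markov's inequality.

For (c), Kronecker's lemma gives $\ell^{-1}\sum_{i\le\ell}i\rho_i^p\to0$. Hence $i\rho_i^p\to0$ along a set of indices $i$ of density one. The corresponding sample sizes have logarithmic density one.

For $2^i\le T<2^{i+1}$, the regret divided by $T^{1/p}$ is at most $\sum_{j\le i}2^{-(i-j)/p}\rho_j$. By Young's inequality this sequence is also $p$-summable, so the same argument applies. ∎

Part (a) already strengthens the conclusion of [10, Theorem 3.5]. It does so without knowledge of $d$ and without any condition on the design.

## 5 Lower Bounds

In this section the errors are $N(0,\sigma^2)$ with $\sigma>0$, independent of the design. Estimators may use all past data and unlimited computation.

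**Theorem 5.1.** *Let $\mu$ be uniform, and let $r_n>0$ be nonincreasing with $\sum_nn^{2d-1}r_n^p<\infty$. For every sequence of estimators and every $L>0$, there is an $m\in C^d[0,1]$ with $\max_{0\le j\le d}\|m^{(j)}\|_\infty\le L$ such that*

$$\|\hat m_n-m\|_2^2/r_n\to\infty\ \text{ almost surely},\qquad R_n(m)/r_n\to\infty .$$

The proof is in §A.2. If instead the series diverges, Theorem 4.2 gives $\liminf R_n(m)/r_n=0$ for every $m\in C^d$. The series is thus an exact test: a nonincreasing rate $r_n$ can be forced at all large sample sizes if and only if $\sum n^{2d-1}r_n^p<\infty$.

In particular, the exponent $1/p$ of the logarithm in (2) cannot be increased, even along a subsequence depending on $m$. By [2], the exceptional set in (2) cannot be removed either.

**Theorem 5.2.** *For every design and all $L,B>0$,*

$$\liminf_{n_0\to\infty}\ \inf_{(\hat m_n)}\ \sup_{m\in\mathcal H}\sum_{n\ge n_0}n^{2d-1}R_n(m)^p\ge\kappa_d\,L^2(\sigma^2F)^{2d}.$$

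The proof is in §A.3. Together with Theorem 4.2(b), this establishes (3).

## 6 Summary and Conclusions

For a fixed function with $d$ derivatives, the normalized risks on successive time scales can be made summable to the power $2d+1$. This gives a logarithmic gain over the minimax rate on almost every time scale. The summability condition is exact for $C^d$, and its optimal constant over Sobolev balls is given by (3). One constant-time algorithm achieves these bounds for all $d$ and all designs.

The results concern integer smoothness and one covariate. The exact constant is reached by enumerating configurations, and we give no useful speed of convergence in (3). The schedule in §4.1 was chosen for simple proofs, and its memory use is not optimized. A practical version, and an extension to several covariates, are left for future work.

## A Proofs of the Results

### A.1 Proof of Lemma 3.2

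Put $g(I)=(\mu(I)+\eta|I|)|I|^{2d-1}$ and

$$b_0(\tau)=\sum_{I:\ g(I)\le2\tau^{2d}}(\mu(I)+\eta|I|)\,E_I^2 .$$

This function is nondecreasing. Integrating term by term and using Lemma 3.1,

$$\int_0^\infty b_0(\tau)\tau^{-p}d\tau=\frac1d\sum_IE_I^2|I|^{1-2d}\le C_d\|m^{(d)}\|_2^2 .$$

Let $\Delta=\sup_x|m(x)-m(\bar x)|$. If $d=1$, then $\Delta\le LN^{-1/2}$. If $d\ge2$, then $m'$ is uniformly bounded over $\mathcal H$, so $\Delta\le C/N$. In both cases $\Delta^2\log n+1/n\le Cn^{-2d/p-c_d}$. We call terms of this order *negligible*.

**Step 1: counting intervals.** Let $\mathcal T(\tau)$ consist of $[0,1]$ and all dyadic intervals whose parent $I'$ has $g(I')>\tau^{2d}/2$. This is a finite tree. Set

$$u_\tau(x)=\tau\sum_{I\in\mathcal T(\tau),\ I\ni x}|I|^{-1},\qquad\text{so that}\qquad \tau\,|\mathcal T(\tau)|=\int_0^1u_\tau .$$

The sum is at most twice its largest term. If that term comes from an interval $I$ with parent $I'$, then

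$$\tau/|I|\le C_d\big(\mu(I')/|I'|+\eta\big)^{1/(2d)}.$$

Hence $u_\tau\le C_d(1+\mathcal M)^{1/(2d)}$ for $\tau\le1$, where $\mathcal M$ is the dyadic maximal function of $\mu$. Since $|\{\mathcal M>y\}|\le1/y$, this majorant has integral at most $C_d$.

As $\tau\to0$, the interval $I'$ shrinks to $x$, and $\mu(I')/|I'|\to f(x)$ almost everywhere. Thus

$$|\mathcal T(\tau)|\le C_d(1+1/\tau),\qquad \limsup_{\tau\to0}u_\tau\le C_d(f+\eta)^{1/(2d)}\ \text{ a.e.} \tag{10}$$

**Step 2: a design event.** Let $\Omega$ be the event that, for all dyadic $I$ with $|I|\ge1/N$ and all $P\in\mathcal P$,

$$\Big|\int_IP(\bar x)^2\,d(\hat\mu-\mu)\Big|\le n^{-1/10}(\mu(I)+|I|)\sup_IP^2 . \tag{11}$$

Apply Bernstein's inequality to the monomials of degree at most $2d$, rescaled to each $I$. This gives $\mathbb P(\Omega^c)\le C_dN\exp(-c_dn^{4/5}/N)$. The loss is at most $4B^2$, so $\Omega^c$ contributes negligibly.

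Work on $\Omega$, with $n$ large. Taking $P=1$ gives $1/2\le\hat g/g\le2$. So every cell belongs to $\mathcal T(\tau)$, and it is either a bin or has $g(I)\le2\tau^{2d}$.

For a balanced cell, (4) and (11) with $P=1$ give $\mu(I)\le C|I|$. Since $\sup_IP^2\le C_d|I|^{-1}\int_IP^2$, they then give

$$\int_IP(\bar x)^2d\mu\le(1+2\delta)\,\varphi_J\int_IP^2\qquad(P\in\mathcal P). \tag{12}$$

**Step 3: least squares on a fixed interval.** Fix a dyadic $I$ with $|I|\ge1/N$. Let $e=\Delta$ if $I$ is a bin, and $e=E_I+\Delta$ otherwise. Some $P\in\mathcal P$ satisfies $|m(x)-P(\bar x)|\le e$ on $I$. We claim that the clipped least squares fit on $I$ has expected loss on $I$ at most

$$C_d\big\{(\sigma^2+B^2)/n+\mu(I)e^2\big\}. \tag{13}$$

Let $n_I$ be the number of sample points in $I$, and let

$$\lambda(x)=\sup\Big\{P(\bar x)^2:\ P\in\mathcal P,\ \sum_{X_i\in I}P(\bar X_i)^2\le1\Big\}.$$

If $\lambda(x)<\infty$, the fit at $\bar x$ is $\sum w_iY_i$. The weights reproduce $\mathcal P$ and satisfy $\sum w_i^2=\lambda(x)$. So the conditional variance is at most $\sigma^2\lambda$, and the conditional bias is at most $(1+\sqrt{n_I\lambda})e$. When $\lambda>1$ we use the bound $4B^2$ instead. With $\lambda'=\min(\lambda,1)$, the conditional mean squared error is at most

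$$(\sigma^2+4B^2)\lambda'+2(1+n_I\lambda')e^2 .$$

Add an independent point $X_{n+1}$ to the design. If it falls in $I$, its leverage among the points in $I$ is $\lambda/(1+\lambda)\ge\lambda'/2$, read as $1$ when $\lambda=\infty$. The leverages sum to at most $d+1$. Exchangeability of the $n+1$ points therefore gives

$$\mathbb E\int_I\lambda'\,d\mu\le\frac{2(d+1)}{n+1},\qquad \mathbb E\int_In_I\lambda'\,d\mu\le2(d+1)\mu(I).$$

This proves (13).

**Step 4: cells that are not smoothed.** Consider a smoothing configuration. Put $A'=A\max a+4\eta^{-1/(2d)}$ and $Z=[x-A'\tau,x+A'\tau]$. Call $x\in U$ *regular at scale $\tau$* if $Z$ lies in one interval $J$ and

$$|\mu-f(x)\,\mathrm{Leb}|(Z)\le c'\tau,$$

where $c'\in(0,1]$ is chosen below. By the Lebesgue differentiation theorem for measures, almost every $x\in U$ is regular for all small $\tau$.

We show that on $\Omega$, for large $n$, the cell containing a regular point is smoothed. All cells have length at most $\eta^{-1/(2d)}\tau$. So the window of this cell, every cell $I$ meeting the window, and the parents of these cells all lie in $Z$. Each such parent has $g>\tau^{2d}/2$, while $\mu(Z)+|Z|\le C\tau$. It follows that $|I|\ge c\tau$, with $c$ independent of $c'$. Therefore

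$$\Big|\int_IP^2d\mu-\varphi_J\int_IP^2\Big|\le\Big(\frac\delta4\varphi_J+\frac{C_dc'}c\Big)\int_IP^2\le\frac\delta2\varphi_J\int_IP^2$$

if $c'$ is small. Rounding $x$ to $\bar x$ adds a relative error $O(1/(N\tau))=O(N^{-1/2})$. Passing to $\hat\mu$ adds $O(n^{-1/10})$, by (11). So every such $I$ is balanced, as required.

Let $\nu(\tau)$ be the number of members of $\mathcal T(\tau)$ that contain no regular point. Then $\tau\nu(\tau)$ is at most the integral of $u_\tau$ over the points that are not regular. By Step 1 and the reverse Fatou lemma,

$$\limsup_{\tau\to0}\tau\nu(\tau)\le C_d\int_{U^c}(f+\eta)^{1/(2d)}.$$

Hence, for all $\tau>0$,

$$\nu(\tau)\le\frac{C_d}\tau\Big(\eta^{1/(2d)}+\int_{U^c}f^{1/(2d)}\Big)+C. \tag{14}$$

For the plain configuration, call no point regular and use (10) in place of (14).

On $\Omega$, every unsmoothed cell belongs to a deterministic family. This family consists of the members of $\mathcal T(\tau)$ of length at least $1/N$ that contain no regular point and are either bins or have $g\le2\tau^{2d}$. Sum (13) over this family, which occupies $O(\log n)$ levels. The unsmoothed cells contribute at most

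$$C_d\big\{(\sigma^2+B^2)\nu(\tau)/n+b_0(\tau)+\Delta^2\log n\big\}. \tag{15}$$

**Step 5: smoothed cells.** Condition on a design in $\Omega$, and let $S$ be the union of the smoothed cells.

*Variance.* For a balanced cell $I\subset J$ and any $h\in L^2(I)$, the least squares variance formula and (4) give

$$\operatorname{Var}\int_Ih\,\tilde m\le\sigma^2\sup_{P\in\mathcal P\setminus\{0\}}\frac{(\int_IhP)^2}{\sum_{X_i\in I}P(\bar X_i)^2}\le\frac{\sigma^2\int_Ih^2}{(1-\delta)n\varphi_J}.$$

The fits on different cells are conditionally independent. So for $x\in S\cap J$,

$$\operatorname{Var}\big(K_s*\tilde m(x)\big)\le\frac{\sigma^2\|K\|_2^2}{(1-\delta)\,n\varphi_J\,\tau a_J}.$$

Projection is a contraction in $L^2(I)$. By (12), the integrated variance on $S$ before clipping is therefore at most

$$\frac{1+2\delta}{1-\delta}\cdot\frac{\sigma^2\|K\|_2^2}{n\tau}\int_0^1\varphi^{1/(2d)}. \tag{16}$$

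*Bias.* Let $m^\circ$ be the conditional mean of $\tilde m$, and let $P_I$ attain $E_I$. On a balanced cell, $m^\circ-P_I$ is the least squares fit to values bounded by $E_I+\Delta$. By (4),

$$\varphi_J\int_I(m^\circ-m)^2\le C_d\,\varphi_J|I|\,(E_I+\Delta)^2 .$$

A bin is never balanced, since it has a single rounded design point. Balanced cells thus have $g(I)\le2\tau^{2d}$. They also satisfy $\varphi_J|I|\le2\hat\mu(I)\le4(\mu(I)+\eta|I|)$. So the right sides sum to at most $C_d(b_0(\tau)+\Delta^2)$.

On a smoothed cell, write $\Pi_I$ for the projection. The bias at $x$ is

$$\Pi_I\big[(K_s*m-m)+K_s*(m^\circ-m)+(m-P_I)\big](\bar x)+\big[P_I(\bar x)-m(x)\big].$$

Apply (12) to the projected part. Bound $K_s*(m^\circ-m)$ by Young's inequality within each $J$; only balanced cells enter this convolution. Using $(x+y)^2\le(1+\delta)x^2+(1+1/\delta)y^2$, the integrated squared bias on $S$ is at most

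$$(1+4\delta)\sum_J\varphi_J\int_{S\cap J}(K_{\tau a_J}*m-m)^2+C_d\,\delta^{-1}\|K\|_1^2\,(b_0(\tau)+\Delta^2). \tag{17}$$

Clipping can only reduce the loss.

Let $G_J=m^{(d)}1_J$, and extend $m|_J$ to a function $m_J$ on $\mathbb R$ with $m_J^{(d)}=G_J$. The function $K_s*m_J-m_J$ agrees with $K_s*m-m$ on $S\cap J$. It has compact support, because $K$ reproduces polynomials. Its Fourier transform has modulus $|1-\hat K(s\omega)|\,|\omega|^{-d}|\hat G_J(\omega)|$. Define

$$b_K(\tau)=\sum_J\frac{\varphi_J}{2\pi}\int_{\mathbb R}q_\delta(\tau a_J\omega)\,|\omega|^{-2d}|\hat G_J(\omega)|^2d\omega .$$

Then $b_K(\tau)$ bounds the sum in (17) at every scale in $[\tau/(1+\delta),\tau]$. Since $\varphi_Ja_J^{2d}=1$, Fubini's and Plancherel's theorems give

$$\int_0^\infty b_K(\tau)\tau^{-p}d\tau=W_\delta(K)\,\|m^{(d)}\|_2^2 .$$

**Step 6: from the grid to all scales.** Take $b=C_db_0$ in the plain case, and

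$$b=(1+4\delta)b_K+C_d\,\delta^{-1}\|K\|_1^2\,b_0$$

otherwise. The required integral bound holds. We compare $R_n^*$ with $b(\tau)+V/(n\tau)$ in three ranges, reading $\delta=1/2$ in the plain case.

- If $2N^{-1/2}\le\tau\le N$, then for large $n$ there is a grid point in $[\tau/(1+\delta),\tau]$. By (14)–(17), its risk is at most $b(\tau)+V/(n\tau)$ plus a negligible term.
- If $\tau>N$, use the largest grid point. No window fits in $[0,1]$, so no cell is smoothed. The same bound follows from (10), (15) and the monotonicity of $b_0$.
- If $\tau<2N^{-1/2}$, then $V/(n\tau)\ge n^{-5/8-o(1)}$. The integral bound supplies a scale $\tau_1\in[n^{-1/p},2n^{-1/p}]$ with $b(\tau_1)\le C\tau_1^{2d}$, so $\Phi(1/n)\le Cn^{-2/3}$. For large $n$ this range does not affect the infimum.

This proves (5). ∎

### A.2 Proof of Theorem 5.1

We place random bumps at all scales at once. Their $d$-th derivatives have amplitudes that are only square summable, so a stopping rule is needed to keep the sum bounded.

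**Bumps.** For an interval $I$ of length $h$, let $w_I$ be supported on $I$ and take the Thue–Morse signs on its $2^d$ equal pieces. That is, piece number $l\ge0$ has sign $(-1)^{z}$, where $z$ is the binary digit sum of $l$. Let $\chi(x)=\sin^2(\pi x/h')$, where all endpoints of the pieces are multiples of $h'$.

The function $\chi w_I$ is a $d$-fold finite difference of its restriction to the first piece. It is therefore orthogonal to polynomials of degree less than $d$, and its $d$-fold primitive $\psi_I$ is supported in $I$. Moreover,

$$\|\psi_I\|_\infty\le h^d,\qquad\|\psi_I\|_2\ge c_*h^{d+1/2}, \tag{18}$$

where $c_*\in(0,1]$ depends only on $d$. To see the second bound, let $y=2^{-d}h$. The integral of $\chi$ over the first half of the first piece is $y/4$. Hence $\psi_I\ge(y/4)^d/(d-1)!$ on the last quarter of that piece.

Fix a power of two $Q\ge\max(2^d,8/c_*)$. The *intervals of level $j$* are the $Q^j$ equal subintervals of $[0,1]$.

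**Amplitudes.** By monotonicity, $\sum_k2^{-k}(2^kr_{2^k})^p<\infty$. We can therefore choose $x_k$ with

$$\sum_k2^{-k}x_k^p<\infty,\qquad\frac{x_k}{2^kr_{2^k}}\to\infty,\qquad x_k\ge2^{k/(2p)} .$$

Let $j(k)$ be the least $j$ with $Q^j\ge x_k$, and put

$$\alpha_j^2=\sup_k\,4^{-|j-j(k)|}\,Q^{pj(k)}2^{-k},\qquad t_j=Q^{pj}/\alpha_j^2 .$$

Then $\sum\alpha_j^2<\infty$ and $1/2\le\alpha_{j+1}/\alpha_j\le2$. Also $t_j<t_{j+1}\le4Q^pt_j$ and $t_{j(k)}\le2^k$.

**The random function.** Choose $j_1<j_2<\cdots$ so that $\sum_{j\ge j_i}\alpha_j^2\le s_i^2$, where $s_i=2^{-i}L/3$. Give every interval an independent fair sign $\xi_I$.

Build a step function $S_i$ by starting from zero and passing through the levels $j_i\le j<j_{i+1}$ in order. At level $j$ the current sum is constant on each interval $I$ of that level. Call $I$ *active* if this constant is at most $2s_i$ in absolute value, and in that case add $\alpha_j\xi_Iw_I$.

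Then $|S_i|\le3s_i$. For every choice of signs the increments are orthogonal in $L^2[0,1]$, so each partial sum has norm at most $s_i$. By Chebyshev's inequality, at least three quarters of the intervals at each level are active.

Let $\chi_i(x)=\sin^2(\pi Q^{j_{i+1}}x)$. It vanishes at every jump of $S_i$, so $\chi_iS_i$ is continuous. Thus $\sum_i\chi_iS_i$ converges uniformly to a continuous function bounded by $L$. Let $m$ be its $d$-fold primitive from $0$. Then $m\in C^d$ has the required bounds, and

$$m=\sum_{j\ge j_1}\alpha_j\sum_{I\text{ active at level }j}\xi_I\psi_I .$$

**The loss at time $n$.** Let $2^k\le n<2^{k+1}$ and $c_0=\min(1/2,\sigma^2/48)$. Let $j$ be the first level with $c_0t_j\ge n$. Then $j>j(k)$, so $j\ge j_1$ for large $n$, and

$$Q^j\ge x_k,\qquad t_j\le4Q^pn/c_0 . \tag{19}$$

Put $h=Q^{-j}$. Activity at level $j$ depends only on earlier levels. Condition on all signs except those of the $M\ge3Q^j/4$ active intervals of level $j$. On each such $I$, the function $m$ is one of two functions $m_I^\pm$, according to $\xi_I$.

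The sign $\xi_I$ may change which later subintervals of $I$ are active. However, all later levels together contribute at most

$$\alpha_jh^d\sum_{l\ge1}(2/Q)^l\le4\alpha_jh^d/Q$$

in supremum norm. By (18),

$$\|m_I^+-m_I^-\|_\infty\le4\alpha_jh^d,\qquad\|m_I^+-m_I^-\|_2^2\ge c_*^2\alpha_j^2h^p=c_*^2/t_j .$$

Condition also on the design. At least $M/2$ active intervals contain at most $2n/M\le3nh$ sample points. On each of them, the two laws of the responses are at total variation distance at most $2\sqrt{3n/t_j}/\sigma\le1/2$. They can thus be written as mixtures that give weight $1/2$ to a common component. When that component is drawn, the data are independent of $\xi_I$.

These draws are independent across intervals. So for any rule that guesses the signs, the number of errors stochastically dominates a $\mathrm{Binomial}(\lceil M/2\rceil,1/4)$ variable. It is at least $M/16$, except with probability $e^{-cM}$.

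Guess each sign by taking the nearer of $m_I^\pm$ to $\hat m_n$ in $L^2(I)$. Each error forces a loss of at least $c_*^2/(4t_j)$ on $I$. With (19), we obtain

$$\mathbb P\big(\|\hat m_n-m\|_2^2<c\,x_k/n\big)\le\exp(-c\,n^{1/(2p)}),$$

where the probability is over both signs and data. These probabilities are summable in $n$, and $x_k/(nr_n)\to\infty$. By the Borel–Cantelli lemma and Fubini's theorem, almost every choice of signs gives the almost sure claim. Fatou's lemma gives the claim about the risk. ∎

### A.3 Proof of Theorem 5.2

Assume $F>0$, and fix $0<F'<F$ and $0<L'<L$. We use two classical facts.

- The problem $(-1)^de^{(2d)}=\lambda e$ on $[0,1]$, with $e^{(i)}(0)=e^{(i)}(1)=0$ for $i<d$, has orthonormal eigenfunctions $e_j$ with eigenvalues $\lambda_j\sim(\pi j)^{2d}$ [17]. They satisfy $\int e_i^{(d)}e_j^{(d)}=\lambda_j1\{i=j\}$.
- By Anderson's inequality [1], translating a symmetric convex set does not increase its measure under a centered Gaussian law.

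Fix an integer $D$, and put

$$v_j=j^{-p},\qquad\Lambda=\sum_{j\le D}\lambda_jv_j,\qquad r(t)=\sum_{j\le D}\frac1{t+j^p}.$$

Given $n_0$, define $\tau$ by

$$\sigma^2F'\Lambda\,\tau^{-p}=n_0L'^2. \tag{20}$$

**Intervals.** For large $n_0$ we can find $M=\lceil F'/\tau\rceil$ disjoint intervals $I$ with the following properties. Each has $|I|\le C\tau$ and $\mu(I)|I|^{2d-1}\ge\tau^{2d}$. Moreover, $\mu(\cdot\mid I)$ is within $o(1)$ of the uniform law on $I$ in total variation, uniformly over these intervals.

To find them, first choose a positive step function $a$ with $\int_{\{fa^{2d}>1\}}1/a>F'$. Such a function exists by Fatou's lemma, on letting $1/a$ approach $(1-\gamma)f^{1/(2d)}$ almost everywhere for a small $\gamma$.

Cut each step into equal intervals of length $(1+o(1))\tau a$. Fix a tolerance for the total variation distance. For almost every $x$ with $f(x)a(x)^{2d}>1$, the interval $I(x)$ containing $x$ eventually has all the properties, by Lebesgue differentiation. The number of suitable intervals is the integral of $1/|I(x)|$ over their union. By Fatou's lemma it eventually exceeds $F'/\tau$. Finally, let the tolerance tend to zero slowly. Note that $\mu(I)\ge c\tau$ for these intervals.

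**Prior.** Let $e_{I,j}(x)=e_j((x-x_I)/|I|)$ on $I$ and zero elsewhere, where $x_I$ is the left endpoint of $I$. With independent $\zeta_{I,j}\sim N(0,v_j)$, set

$$m=\sum_I\frac{\sigma}{\sqrt{n_0\mu(I)}}\sum_{j\le D}\zeta_{I,j}\,e_{I,j}.$$

The boundary conditions make $m^{(d-1)}$ absolutely continuous. By (20) and the law of large numbers,

$$\|m^{(d)}\|_2^2\le\frac{\sigma^2}{n_0\tau^{2d}}\sum_{I,j}\lambda_j\zeta_{I,j}^2\to L'^2\quad\text{in probability}.$$

Also $\|m\|_\infty\le C(n_0\tau)^{-1/2}\max|\zeta_{I,j}|\to0$ in probability. Hence $\mathbb P(m\in\mathcal H)\to1$.

**Bayes risk.** Fix $t\ge1$, and let $n=\lceil tn_0\rceil$. Given the first $n$ observations, the vectors $\zeta_I$ are independent and Gaussian, with covariances $(\operatorname{diag}(j^p)+\Sigma_I)^{-1}$, where

$$(\Sigma_I)_{jl}=\frac1{n_0\mu(I)}\sum_{i\le n}e_{I,j}(X_i)\,e_{I,l}(X_i).$$

Since $n_0\mu(I)\to\infty$ and $\mu(\cdot\mid I)$ is nearly uniform, $\Sigma_I\to t\,\mathrm{Id}$ in probability, uniformly in $I$. The Gram matrix of the $e_{I,j}$ under $\mu(\cdot\mid I)$ also tends to the identity.

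The squared $L^2(\mu)$ distance between $m$ and its posterior mean is thus $\sigma^2/n_0$ times a sum of $M$ conditionally independent terms. These terms have bounded means and variances, and their conditional means tend to $r(t)$ in probability. So this distance equals $(1+o_P(1))\,\sigma^2Mr(t)/n_0$.

Project an arbitrary estimator onto the span of the $e_{I,j}$ in $L^2(\mu)$, and apply Anderson's inequality to the posterior. This shows that its loss is stochastically at least the distance above. Hence the loss is at least $(1-o(1))\sigma^2Mr(t)/n_0$ with probability tending to one, uniformly over estimators.

This remains true after conditioning the prior on $\mathcal H$. Writing $\mathbb E'$ for the conditioned prior,

$$\mathbb E'R_{\lceil tn_0\rceil}(m)\ge(1-o(1))\,\sigma^2Mr(t)/n_0 .$$

By Jensen's inequality, the supremum in the theorem is at least $\sum_{n\ge n_0}n^{2d-1}(\mathbb E'R_n)^p$. Write this sum as an integral over $t$ and apply Fatou's lemma. By (20), the lower limit is at least

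$$\lim_{n_0\to\infty}\frac{(\sigma^2M)^p}{n_0}\int_1^\infty t^{2d-1}r(t)^pdt=L'^2(\sigma^2F')^{2d}\cdot\frac1\Lambda\int_1^\infty t^{2d-1}r(t)^pdt. \tag{21}$$

**The constant.** Let $D\to\infty$. Then $\Lambda\sim\pi^{2d}\log D$. Uniformly for $(\log D)^p\le t\le(D/\log D)^p$,

$$r(t)\ge\int_1^D\frac{dy}{t+y^p}=(\theta-o(1))\,t^{-2d/p}.$$

The integral in (21) is therefore at least $(1-o(1))\,p\,\theta^p\log D$. By (7), its ratio to $\Lambda$ has lower limit at least $\kappa_d$. Letting $F'\to F$ and $L'\to L$ completes the proof. ∎

## References

[1] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, 6:170–176, 1955.

[2] A. Antos, L. Györfi, and M. Kohler. Lower bounds on the rate of convergence of nonparametric regression estimates. *Journal of Statistical Planning and Inference*, 83:91–100, 2000.

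[3] M. Š. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik*, 2:295–317, 1967.

[4] L. D. Brown, M. G. Low, and L. H. Zhao. Superefficiency in nonparametric function estimation. *The Annals of Statistics*, 25:2607–2625, 1997.

[5] K. de Leeuw, J.-P. Kahane, and Y. Katznelson. Sur les coefficients de Fourier des fonctions continues. *Comptes Rendus de l'Académie des Sciences de Paris*, 285:1001–1003, 1977.

[6] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

[7] J. R. Dorronsoro. A characterization of potential spaces. *Proceedings of the American Mathematical Society*, 95:21–31, 1985.

[8] J. Fan and J. S. Marron. Fast implementations of nonparametric curve estimators. *Journal of Computational and Graphical Statistics*, 3:35–56, 1994.

[9] J. Forster and M. K. Warmuth. Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*, 64:76–102, 2002.

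[10] H. Gu. *An Efficient Algorithm for Nonparametric Online Prediction*. Thesis, Carnegie Mellon University, 2011.

[11] H. Gu and J. Lafferty. Sequential nonparametric regression. *ICML*, 2012. arXiv:1206.6408.

[12] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*, 2nd edition. Cambridge University Press, 1952.

[13] G. Kerkyacharian and D. Picard. Minimax or maxisets? *Bernoulli*, 8:219–253, 2002.

[14] E. Kong and Y. Xia. On the efficiency of online approach to nonparametric smoothing of big data. *Statistica Sinica*, 29:185–201, 2019.

[15] P. Liautaud, P. Gaillard, and O. Wintenberger. Minimax adaptive online nonparametric regression over Besov spaces. arXiv:2505.19741, 2025.

[16] P. Liautaud, P. Gaillard, and O. Wintenberger. High-probability minimax adaptive estimation in Besov spaces via online-to-batch. arXiv:2602.11747, 2026.

[17] M. A. Naimark. *Linear Differential Operators, Part I*. Ungar, 1967.

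[18] M. H. Overmars and J. van Leeuwen. Worst-case optimal insertion and deletion methods for decomposable searching problems. *Information Processing Letters*, 12:168–173, 1981.

[19] M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, 16:120–133, 1980.

[20] M. Quan and Z. Lin. Optimal one-pass nonparametric estimation under memory constraint. arXiv:2208.08668, 2022.

[21] G. S. Watson and M. R. Leadbetter. On the estimation of the probability density, I. *The Annals of Mathematical Statistics*, 34:480–491, 1963.

[22] T. Zhang and N. Simon. A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids. arXiv:2104.00846, 2021.
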